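\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\epsilon}

\title{Strong Uninvadability and Convergence in the Variational Norm\\ in Continuous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{HRS} states that a finitely supported, strongly uninvadable population state is asymptotically stable, in the variational norm, under the replicator dynamics. We show that this fails even for a polynomial payoff on $[0,1]$, and we prove a replacement that covers states of arbitrary support. If a state satisfies a static inequality, the sector condition, then every trajectory starting close to it in relative entropy converges in norm. The limit is the state itself when the state is strongly uninvadable. In potential games with bounded measurable payoffs the original statement and its converse both hold: a rest point is asymptotically stable if and only if it is finitely supported and strongly uninvadable. For arbitrary bounded continuous payoffs, such a state attracts a dense $G_\delta$ subset of a neighbourhood.
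\end{abstract}

\section{Introduction}

When players choose a price, an effort level or a waiting time, their strategies form a continuum, and the state of a population is a probability measure. One would like to recognize the stable states of the replicator dynamics from the payoffs alone. With finitely many strategies, an evolutionarily stable state is asymptotically stable, and the converse holds in doubly symmetric games \citep{HS}. In the latter games every trajectory converges \citep{LA}. These facts are proved using the compactness of the simplex. With infinitely many strategies, the set of population states is not compact in the variational norm.

The theory for general strategy spaces goes back to \citet{BP}. \citet{B90,B91} used relative entropy as a Lyapunov function near a strongly uninvadable state. He obtained convergence in topologies for which the state space is compact and the payoffs are suitably continuous, and convergence in norm under a uniform negative definiteness condition. \citet{OR1} proved that uninvadable monomorphic states are Lyapunov stable. For continuous payoffs on a compact strategy space, their result also gives weak convergence of nearby trajectories. The weak topology is studied further by \citet{OR2} and \citet{CHR}. For sets of states and for asymmetric games, see \citet{Norman}, \citet{Hingu} and \citet{NS}.

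According to \citet{VS}, only a finitely supported, or polymorphic, state can be asymptotically stable in norm. The work closest to ours is that of \citet{HRS}. They show that strongly unbeatable polymorphic states are Lyapunov stable. Their main theorem asserts that strongly uninvadable polymorphic states are asymptotically stable in norm, for every bounded measurable payoff.

That assertion is false, so an improvement of it must also correct it. Consider
\begin{equation}\label{intro}
S=[0,1],\qquad u(z,w)=zw^2-z^2w-z^5 .
\end{equation}
The state $\delta_0$ is a strongly uninvadable strict equilibrium. Yet if any positive fraction of uniformly distributed mutants is introduced, their share stays bounded away from zero forever (Theorem~\ref{counter}). The mutants displace one another, and they drift towards $0$ so fast that the total selection against them is finite.

We exclude this mechanism by a \emph{sector condition}. It bounds what one mutant population can gain against another by a multiple of the resident's advantage over the two. For bounded measurable payoffs on a Polish space we prove the following.
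\begin{enumerate}
\item If a state $P$ of arbitrary support satisfies the sector condition, then every trajectory starting close to $P$ in relative entropy converges, in norm and in relative entropy. Such a state is asymptotically stable exactly when it is polymorphic and strongly uninvadable. This is our main result (Theorem~\ref{main}). It also addresses the problem of infinitely supported states, which \citet{HRS} raise in their conclusions.
\item In potential games, and so in doubly symmetric games, this characterization of asymptotic stability needs no extra hypothesis (Theorem~\ref{potential}). Nondegenerate polymorphic equilibria of smooth games are also asymptotically stable, provided they are evolutionarily stable on their support (Corollary~\ref{smooth}).
\item Without the sector condition, a strongly uninvadable polymorphic state still attracts a dense $G_\delta$ subset of a neighbourhood, provided the sum of the two players' payoffs is upper semicontinuous (Theorem~\ref{generic}).
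\item The sector condition is sharp in two senses. If $z^5$ is replaced by $z^p$ in \eqref{intro}, it holds precisely for those $p$ for which $\delta_0$ is asymptotically stable, namely $p\le3$. Also, its linear bound cannot be relaxed to any concave bound with infinite slope at zero (Theorem~\ref{tree}).
\end{enumerate}

The proof of the main result borrows an idea from the analysis of the Landweber iteration, where two iterates are compared through a third one with a small residual. This idea appears in \citet{HNS}; see \citet{SLS} for Cauchy arguments with Bregman distances. For entropic iterations on linear least squares problems, \citet{BRB} use a related estimate to obtain weak $L^1$ convergence along subsequences, and they obtain norm convergence under a source condition. Our use of reflection about $P$ in potential games resembles the use of evenness by \citet{Bruck}.

Section 2 fixes the notation and states the problem. Section 3 gives criteria for the sector condition, then the stability theorems, and then describes what happens without the condition. Section 4 concludes. The Appendix contains the proof of Theorem~\ref{tree}.

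\section{Preliminaries and Problem Description}

Throughout, $(S,d)$ is a Polish space and $u:S\times S\to\mathbb R$ is a Borel function with $|u|\le M$. The set of population states, that is, of Borel probability measures on $S$, is denoted by $\Delta$. For finite signed measures put
\[
E(\mu,\nu)=\int_S\int_S u(z,w)\,\nu(dw)\,\mu(dz),\qquad \|\mu\|=|\mu|(S).
\]
Then $|E(\mu,\nu)|\le M\|\mu\|\|\nu\|$, and $\|Q-R\|=2\sup_B|Q(B)-R(B)|$ for $Q,R\in\Delta$. Topological notions in $\Delta$ refer to this norm unless we say otherwise. A state is \emph{polymorphic} if it has the form
\begin{equation}\label{P}
P=\sum_{j=1}^k\alpha_j\delta_{x_j},
\end{equation}
with $k\ge1$, distinct points $x_j$ and positive weights $\alpha_j$. We then write $X=\{x_1,\dots,x_k\}$.

The replicator dynamics is
\[
Q_t'(dz)=\sigma(z,Q_t)\,Q_t(dz),\qquad \sigma(z,Q)=E(\delta_z-Q,Q).
\]
It has a unique solution in $\Delta$ for each $Q_0\in\Delta$ \citep[Theorem 2]{OR1}. The vector field is Lipschitz on $\Delta$, so $Q_t$ depends continuously on $Q_0$. Solving the equation as a linear one gives
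\begin{equation}\label{exp}
Q_t(dz)=\exp\Big(\int_s^t\sigma(z,Q_r)\,dr\Big)Q_s(dz),\qquad 0\le s\le t .
\end{equation}

Given a resident state $P$, define
\[
g(Q)=E(P-Q,Q),\qquad a(Q)=E(P-Q,P),\qquad \Omega_\eps=\{Q\in\Delta:\|Q-P\|\le\eps\}.
\]
We abbreviate $a(\delta_z)$ to $a(z)$, so that $a(Q)=\int a(z)\,Q(dz)$. With $h=Q-P$ and $h'=R-P$, bilinearity gives
\begin{equation}\label{alg}
g(P+\lambda h)=\lambda a(Q)-\lambda^2E(h,h),\qquad E(R-P,Q)=E(h',h)-a(R).
\end{equation}

\begin{definition}[\citealp{B90,BW}]
The state $P$ is \emph{strongly unbeatable} if $g\ge0$ on some $\Omega_\eps$ with $\eps>0$. It is \emph{strongly uninvadable} if $g>0$ on some $\Omega_\eps\setminus\{P\}$ with $\eps>0$.
\end{definition}

\begin{definition}
A rest point $P$ is \emph{Lyapunov stable} if, for each neighbourhood of $P$, all trajectories starting sufficiently near $P$ stay in that neighbourhood. It is \emph{asymptotically stable} if in addition $\|Q_t-P\|\to0$ for all $Q_0$ sufficiently near $P$.
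\end{definition}

\begin{definition}
The game is a \emph{potential game} if $u(z,w)=v(z,w)+\varphi(w)$, where $v$ and $\varphi$ are bounded Borel functions and $v(z,w)=v(w,z)$. Its potential is $\Phi(Q)=\iint v\,dQ\,dQ$. The doubly symmetric games are those with $\varphi=0$.
\end{definition}

The relative entropy is $H(P|Q)=\int\ln(dP/dQ)\,dP$ if $P\ll Q$, and $+\infty$ otherwise. We use two standard facts: $H$ is lower semicontinuous, and $\|P-Q\|^2\le2H(P|Q)$ (Pinsker's inequality). Thus
\[
\U_\eps:=\{Q\in\Delta:H(P|Q)<\eps^2/2\}\subset\Omega_\eps .
\]
We also need the following result.

\begin{theorem}[{\citealp[Proposition 13]{VS}}]\label{vs}
A rest point that is asymptotically stable in the variational norm is polymorphic.
\end{theorem}

The reason is that any other state $P$ has Borel sets $B$ of arbitrarily small positive mass, and the trajectory from $P(\cdot\mid S\setminus B)$ never charges $B$.

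Our problem is to determine when a strongly uninvadable state attracts nearby trajectories in norm. Theorem 11 of \citet{HRS} asserts that it always does if it is polymorphic. (We use the numbering of the arXiv version.) We shall see that a further hypothesis is needed, and we propose the following one.

\begin{definition}
The state $P$ satisfies the \emph{sector condition} if there are $\eps,C>0$ such that
\begin{equation}\label{sector}
E(R,Q)-E(P,Q)\le C\big(g(Q)+g(R)\big)\qquad\text{for all }Q,R\in\Omega_\eps .
\end{equation}
\end{definition}

The name comes from the theory of nonsymmetric bilinear forms, where a sector condition bounds a form by its values on the diagonal. Taking $R=Q$ in \eqref{sector} gives $(2C+1)g(Q)\ge0$. So the condition implies $g\ge0$ on $\Omega_\eps$, and $P$ is strongly unbeatable.

\section{Stability of Population States}

\subsection{Properties of Strongly Unbeatable States}

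The first lemma is the known entropy argument \citep{B90,B91}. Its last assertion is Theorem 10 of \citet{HRS}.

\begin{lemma}\label{entropy}
Suppose that $g\ge0$ on $\Omega_\eps$. Let $Q_0\in\U_\eps$ and $V(t)=H(P|Q_t)$. Then $Q_t\in\U_\eps$ for all $t\geq 0$, the function $V$ is nonincreasing, and
\begin{equation}\label{V}
V(t)=V(0)-\int_0^tg(Q_r)\,dr .
\end{equation}
In particular $P$ is a rest point, and $\int_0^\infty g(Q_r)\,dr\le V(0)$. If $P$ is polymorphic, then $H(P|\cdot):\Delta\to[0,\infty]$ is continuous, $\U_\eps$ is an open neighbourhood of $P$, and $P$ is Lyapunov stable.
\end{lemma}

\begin{proof}
The exponent in \eqref{exp} is bounded, and $\int\sigma(z,Q)P(dz)=g(Q)$. This gives \eqref{V}. Hence $V'\le0$ as long as $V<\eps^2/2$, so $V$ never reaches $\eps^2/2$. Taking $Q_0=P$ shows that $P$ is a rest point. For $P$ as in \eqref{P},
\begin{equation}\label{Hpoly}
H(P|Q)=\sum_{j=1}^k\alpha_j\ln\frac{\alpha_j}{Q(\{x_j\})},
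\end{equation}
which is continuous in $Q$. The sets $\U_\delta\subset\Omega_\delta$, for $0<\delta\le\eps$, are therefore forward invariant open neighbourhoods of $P$.
\end{proof}

\begin{lemma}\label{reflect}
If $P$ is strongly unbeatable, then $a\ge0$ on $\Delta$. If $P$ is also polymorphic, then $a\le2g$ in a neighbourhood of $P$.
\end{lemma}

\begin{proof}
For the first claim, divide the first identity in \eqref{alg} by $\lambda$ and let $\lambda\downarrow0$. For the second, choose $\eps\le\min_j\alpha_j$ with $g\ge0$ on $\Omega_{2\eps}$, and let $Q\in\Omega_\eps$. Then $Q(\{x_j\})\ge\alpha_j/2$ for each $j$. So $P+2h=2Q-P$ is a probability measure, and it lies in $\Omega_{2\eps}$. Taking $\lambda=2$ in \eqref{alg} gives $E(h,h)\le a(Q)/2$. Hence $g(Q)=a(Q)-E(h,h)\ge a(Q)/2$.
\end{proof}

The next two lemmas describe situations in which the sector condition holds automatically.

\begin{lemma}\label{criteria}
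A strongly unbeatable state $P$ satisfies the sector condition in each of the following cases.
\begin{itemize}
\item[(a)] There is $c>0$ with $g(Q)\ge c\|Q-P\|^2$ for all $Q$ near $P$.
\item[(b)] The game is a potential game and $P$ is polymorphic.
\item[(c)] The game is a potential game, and either $a\equiv0$ or $E(Q-P,Q-P)\le0$ for all $Q\in\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{alg} and Lemma~\ref{reflect}, $E(R-P,Q)\le E(h',h)$. In case (a),
\[
E(h',h)\le M\|h'\|\|h\|\le\frac{M}{2c}\big(g(Q)+g(R)\big).
\]

In cases (b) and (c) we have $0\le a\le2g$ on some $\Omega_\eps$, by Lemma~\ref{reflect} and \eqref{alg}. The term $\varphi(w)$ does not contribute to $E(\mu,\nu)$ when $\mu(S)=0$, so $E(h,h')=E(h',h)$. For $Q,R\in\Omega_\eps$ the midpoint also lies in $\Omega_\eps$, and
\[
0\le4g\Big(\frac{Q+R}2\Big)=2a(Q)+2a(R)-E(h,h)-E(h',h')-2E(h',h).
\]
Therefore $2E(h',h)\le a(Q)+g(Q)+a(R)+g(R)\le3\big(g(Q)+g(R)\big)$.
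\end{proof}

Case (a) includes the symmetric Nash equilibria that satisfy the condition $E(h,h)\le-c\|h\|^2$ of \citet{B90}.

\begin{lemma}\label{regular}
Let $P$ be as in \eqref{P}. Suppose that there are $c,L>0$ such that
\begin{itemize}
\item[(i)] $a(z)\ge c\,d(z,X)^2$ for all $z\in S$;
\item[(ii)] $E(\mu,\mu)<0$ for every nonzero signed measure $\mu$ on $X$ with $\mu(X)=0$;
\item[(iii)] $|E(\delta_z-\delta_{z'},\delta_w-\delta_{w'})|\le L\,d(z,z')\,d(w,w')$ for all $z,z',w,w'\in S$.
\end{itemize}
Then $P$ is strongly uninvadable and satisfies the sector condition.
\end{lemma}

\begin{proof}
Let $\pi:S\to X$ be a Borel nearest point map. Write $h=Q-P=h_1+h_2$, where
\[
h_1=\pi_*Q-P=\sum_jh_1(\{x_j\})(\delta_{x_j}-\delta_{x_1}),\qquad
h_2=\int(\delta_z-\delta_{\pi(z)})\,Q(dz).
\]
Put $n_1=\|h_1\|$ and $n_2=\int d(z,X)\,Q(dz)$, and use primes for the same objects built from $R$. By (iii),
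\[
|E(h_i',h_j)|\le L_1n_i'n_j\quad(i,j=1,2),\qquad L_1=L\max\{1,\operatorname{diam}X\}^2 .
\]
By (ii) and finite dimensionality, $E(h_1,h_1)\le-c_1n_1^2$ for a constant $c_1>0$. For $Q\in\Omega_\eps$, the Cauchy--Schwarz inequality and (i) give $n_2^2\le Q(S\setminus X)\,a(Q)/c\le\eps\,a(Q)/c$. Hence, if $\eps$ is small enough,
\[
g(Q)\ge\Big(\frac c\eps-L_1\Big)n_2^2-2L_1n_1n_2+c_1n_1^2\ge\frac{c_1}2(n_1^2+n_2^2).
\]
The right side vanishes only for $Q=P$. Finally, since $a\geq 0$, for $Q,R\in\Omega_\eps$ we have
\[
E(R-P,Q)\le L_1(n_1'+n_2')(n_1+n_2)\le\frac{2L_1}{c_1}\big(g(Q)+g(R)\big).\qedhere
\]
\end{proof}

\subsection{Stability under the Sector Condition}

We come to the main result. It requires neither compactness of $S$ nor continuity of $u$.

\begin{theorem}\label{main}
Let $P$ be a population state, of arbitrary support, that satisfies the sector condition with constants $\eps$ and $C$.
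\begin{itemize}
\item[(i)] For every $Q_0\in\U_\eps$, the trajectory converges in norm to a rest point $Q_\infty\in\Omega_\eps$ with $g(Q_\infty)=0$. Moreover,
\begin{equation}\label{estimate}
\tfrac12\|Q_\infty-Q_s\|^2\le H(Q_\infty|Q_s)\le(C+1)\int_s^\infty g(Q_r)\,dr\longrightarrow0\qquad(s\to\infty).
\end{equation}
\item[(ii)] Suppose that $P$ is strongly uninvadable, and decrease $\eps$ if necessary so that $g>0$ on $\Omega_\eps\setminus\{P\}$. Then $H(P|Q_t)\to0$ and $\|Q_t-P\|\to0$ for every $Q_0\in\U_\eps$.
\item[(iii)] The state $P$ is asymptotically stable if and only if it is polymorphic and strongly uninvadable.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{entropy}, the trajectory stays in $\Omega_\eps$, and $t\mapsto g(Q_t)$ is nonnegative and integrable. Since $1/t$ is not integrable at infinity, there are times $t_n\to\infty$ with
\begin{equation}\label{tn}
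t_n\,g(Q_{t_n})\to0 .
\end{equation}
Put $\rho(s)=(C+1)\int_s^\infty g(Q_r)\,dr$. For $s<t$, formula \eqref{exp}, Fubini's theorem and \eqref{sector} give
\begin{align*}
H(Q_t|Q_s)&=\int_s^t\int_S\sigma(z,Q_r)\,Q_t(dz)\,dr\\
&=\int_s^t\big[E(Q_t-P,Q_r)+g(Q_r)\big]\,dr\\
&\le\rho(s)+C\,t\,g(Q_t).
\end{align*}
By \eqref{tn} it follows that
\begin{equation}\label{limsup}
\limsup_{n\to\infty}H(Q_{t_n}|Q_s)\le\rho(s)\qquad\text{for every }s\ge0 .
\end{equation}
Now compare $Q_s$ and $Q_{s'}$ through $Q_{t_n}$. Pinsker's inequality yields
\[
\|Q_s-Q_{s'}\|\le\limsup_{n\to\infty}\big(\|Q_s-Q_{t_n}\|+\|Q_{t_n}-Q_{s'}\|\big)\le\sqrt{2\rho(s)}+\sqrt{2\rho(s')} .
\]
As $\rho(s)\to0$ and $\Omega_\eps$ is complete, $Q_t$ converges to some $Q_\infty\in\Omega_\eps$. The vector field is continuous, so its value at $Q_\infty$ equals $\lim_t(Q_{t+1}-Q_t)=0$. Also $g(Q_\infty)=0$ by \eqref{tn}. Estimate \eqref{estimate} follows from \eqref{limsup} by lower semicontinuity.

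(ii) The only zero of $g$ in $\Omega_\eps$ is $P$. So $Q_\infty=P$ in (i).

(iii) If $P$ is polymorphic and strongly uninvadable, it is asymptotically stable by (ii) and Lemma~\ref{entropy}.

Conversely, let $P$ be asymptotically stable. It is polymorphic by Theorem~\ref{vs}, and some neighbourhood of it contains no other rest point. Since $g\ge0$ on $\Omega_\eps$, it suffices to show that every $Q$ with $\|Q-P\|<\eps$ and $g(Q)=0$ is a rest point.

For small $|\lambda|$, the measure $R_\lambda(dz)=(1+\lambda\sigma(z,Q))\,Q(dz)$ lies in $\Omega_\eps$. The polynomial $\lambda\mapsto g(R_\lambda)$ is nonnegative near $0$ and vanishes at $0$, so it is $O(\lambda^2)$. By \eqref{sector},
\[
\lambda\int\sigma(z,Q)^2\,Q(dz)=E(R_\lambda-P,Q)\le C\,g(R_\lambda)=O(\lambda^2).
\]
Letting $\lambda\downarrow0$ shows that $\sigma(\cdot,Q)=0$ holds $Q$-almost everywhere, as required.
\end{proof}

\begin{remark}\label{global}
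If \eqref{sector} holds on all of $\Delta$, then $\eps$ can be taken arbitrarily large. If also $g>0$ on $\Delta\setminus\{P\}$, then $H(P|Q_t)\to0$ if and only if $H(P|Q_0)<\infty$. Necessity follows from \eqref{exp}.
\end{remark}

For potential games we obtain a complete characterization, in which the sector condition no longer appears.

\begin{theorem}\label{potential}
In a potential game, the following are equivalent for $P\in\Delta$:
\begin{itemize}
\item[(a)] $P$ is an asymptotically stable rest point;
\item[(b)] $P$ is polymorphic and strongly uninvadable;
\item[(c)] $P$ is polymorphic and is a strict local maximizer of $\Phi$.
\end{itemize}
Furthermore, if $P$ is a polymorphic local maximizer of $\Phi$, strict or not, then every trajectory starting sufficiently near $P$ converges in norm to a rest point.
\end{theorem}

\begin{proof}
The function $\varphi$ affects neither $\sigma$ nor $g$, so we may assume that $u=v$. Then
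\[
\Phi(P)-\Phi(Q)=2a(Q)-E(h,h)=4g\Big(\frac{P+Q}2\Big).
\]
For polymorphic $P$ and small $\eps$, the map $Q\mapsto(P+Q)/2$ is a bijection from $\Omega_{2\eps}$ onto $\Omega_\eps$, by the proof of Lemma~\ref{reflect}. So (b) and (c) are equivalent. For the same reason, a polymorphic local maximizer is strongly unbeatable. Lemma~\ref{criteria}(b), Lemma~\ref{entropy} and Theorem~\ref{main} now give the last assertion, and show that (b) implies (a).

Assume (a). Then $P$ is polymorphic by Theorem~\ref{vs}. Along any trajectory,
\[
\frac d{dt}\Phi(Q_t)=2\int\sigma(z,Q_t)^2\,Q_t(dz)\ge0 .
\]
If $Q_0\ne P$ is close to $P$, then $Q_t\to P$. So $Q_0$ is not a rest point, and the derivative is positive at $t=0$. Thus $\Phi(Q_0)<\lim_t\Phi(Q_t)=\Phi(P)$, which is (c).
\end{proof}

\begin{corollary}\label{smooth}
Let $S\subset\mathbb R^n$ be compact and convex, and let $u$ be $C^2$ in a neighbourhood of $S\times S$. A polymorphic state that satisfies (i) and (ii) of Lemma~\ref{regular} is asymptotically stable.
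\end{corollary}

\begin{proof}
The mixed second derivatives of $u$ are bounded on $S\times S$, which gives (iii) of Lemma~\ref{regular}. Apply Theorem~\ref{main}(iii).
\end{proof}

\begin{example}
Let $S=[-1,1]$ and $u(z,w)=2-zw-f(z)$, where $f\ge0$ is a bounded Borel function with $f(\pm1)=0$. This is a potential game. For $P=(\delta_{-1}+\delta_1)/2$ we have
\[
g(Q)=\Big(\int z\,Q(dz)\Big)^2+\int f\,dQ .
\]
If $f>0$ on $(-1,1)$, then $P$ is asymptotically stable, however flat or irregular $f$ may be. The case $f=0$ is Example 2 of \citet{HRS}. There $g$ vanishes at every state of mean zero, so $P$ is strongly unbeatable but not strongly uninvadable. Nearby trajectories still converge in norm.
\end{example}

\begin{example}
Let $S=\mathbb R/2\pi\mathbb Z$, let $P$ be the uniform distribution, and let
\[
u(z,w)=-\sum_{n\ge1}\lambda_n\big[\cos n(z-w)+\theta\sin n(z-w)\big],\qquad\lambda_n>0,\quad\sum_n\lambda_n<\infty .
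\]
For $\theta\ne0$ this is not a potential game. With $\hat Q(n)=\int e^{inz}Q(dz)$,
\[
g(Q)=\sum_n\lambda_n|\hat Q(n)|^2,\qquad E(R-P,Q)\le\sqrt{1+\theta^2}\sum_n\lambda_n|\hat R(n)||\hat Q(n)| .
\]
So Remark~\ref{global} applies. Every $Q_0$ with $H(P|Q_0)<\infty$ is attracted to $P$ in norm, even if it has a singular part. The states $(1+\eta\cos nz)P(dz)$, with $n\to\infty$, show that the quadratic bound of Lemma~\ref{criteria}(a) fails here.
\end{example}

\subsection{Stability without the Sector Condition}

We now show that strong uninvadability alone is insufficient, whatever the number of atoms and their weights. Fix $p>0$, $k\ge1$ and positive weights $\alpha_1,\dots,\alpha_k$ with sum $1$. Let $S_1=[0,1]$ and $x_1=0$. For $2\le j\le k$ let $S_j=\{j\}$ and $x_j=j$. On the compact space $S=\bigcup_jS_j$, write $\bar z=z\mathbf 1_{[0,1]}(z)$ and define the continuous payoff
\begin{equation}\label{game}
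u(z,w)=\bar z\bar w^2-\bar z^2\bar w-\bar z^p+1-\sum_{j=1}^k\frac{\mathbf 1_{S_j}(z)\mathbf 1_{S_j}(w)}{\alpha_j}.
\end{equation}
For $k=1$ and $p=5$ this is the game \eqref{intro}.

\begin{theorem}\label{counter}
In the game \eqref{game}, the state $P=\sum_j\alpha_j\delta_{x_j}$ satisfies $g(Q)>0$ for all $Q\ne P$.
\begin{itemize}
\item[(i)] If $p\le3$, then $P$ satisfies the sector condition and is asymptotically stable.
\item[(ii)] Let $p>3$ and $0<\gamma<p-3$. Suppose that $Q_0(\{x_j\})>0$ for all $j$ and that, for some $c>0$,
\begin{equation}\label{tail}
Q_0([r/2,r])\ge c\,r^\gamma\qquad\text{for all }0<r\le1 .
\end{equation}
Then $\inf_{t\ge0}Q_t((0,1])>0$. Such initial states are dense in $\Delta$. In particular, $P$ is not asymptotically stable.
\end{itemize}
\end{theorem}

\begin{proof}
Put $m_\beta(Q)=\int\bar z^\beta\,Q(dz)$ for $\beta>0$, and $y_j(Q)=(Q(S_j)-\alpha_j)/\sqrt{\alpha_j}$. Then
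\[
E(R-P,Q)=m_1(R)m_2(Q)-m_2(R)m_1(Q)-m_p(R)-\sum_jy_j(R)y_j(Q).
\]
Hence $g(Q)=m_p(Q)+\sum_jy_j(Q)^2$, which vanishes only at $P$.

(i) For $z,w\in[0,1]$ and $p\le3$ we have $zw^2\le\frac13z^3+\frac23w^3\le z^p+w^p$. So $m_1(R)m_2(Q)\le m_p(R)+m_p(Q)$, and \eqref{sector} holds on $\Delta$ with $C=1$. Apply Theorem~\ref{main}.

(ii) The constants $C_i$ below are positive and independent of $t$. By Lemma~\ref{entropy}, with $\eps$ large, $H(P|Q_t)$ is bounded. By \eqref{Hpoly}, there is then $q_*>0$ with $q(t):=Q_t(\{0\})\ge q_*$ for all $t$. Define
\[
A(t)=\int_0^tm_2(Q_s)\,ds,\qquad B(t)=\int_0^tm_1(Q_s)\,ds,\qquad\psi_t(z)=A(t)z-B(t)z^2-tz^p .
\]
Let $\mu$ be the restriction of $Q_0/q(0)$ to $(0,1]$. It also satisfies \eqref{tail}. For $z\in[0,1]$ we have $\sigma(z,Q)-\sigma(0,Q)=zm_2(Q)-z^2m_1(Q)-z^p$, so \eqref{exp} gives
\[
Q_t(dz)=q(t)\,e^{\psi_t(z)}\mu(dz)\qquad\text{on }(0,1].
\]
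It therefore suffices to bound $N(t)=\int e^{\psi_t}\,d\mu$ away from zero. The interaction terms cancel in its derivative:
\begin{equation}\label{Nprime}
N'(t)=\frac{(m_2m_1-m_1m_2-m_p)(Q_t)}{q(t)}=-\int z^pe^{\psi_t(z)}\mu(dz)\le0 .
\end{equation}

For $t\ge1$ introduce the length scale
\[
r=r(t)=\min\{t^{-1/p},B(t)^{-1/2}\}\in(0,1],\qquad\ell=1+\ln(1/r).
\]
On $[r/2,r]$ we have $\psi_t\ge A(t)r/2-2$. Hence $N(0)\ge N(t)\ge ce^{-2}r^\gamma e^{A(t)r/2}$, and so
\begin{equation}\label{AN}
N(t)\ge ce^{-2}r^\gamma,\qquad A(t)\,r\le C_1\ell .
\end{equation}

Next we show that $r(t)$ decays quickly. Keep $r=r(t)$ fixed and let $0\le s\le t$. Since $A(s)\ge0$ and $B(s)\le B(t)$, we have $\psi_s\ge-2$ on $[r/2,r]$. Thus $m_1(Q_s)\ge\frac12q_*ce^{-2}r^{1+\gamma}$. Integrating over $[0,t]$ and using $B(t)\le r^{-2}$, we obtain
\begin{equation}\label{rdecay}
r(t)\le C_2\,t^{-1/(3+\gamma)} .
\end{equation}

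Finally, we show that there is little mass far above the scale $r$. Either $B(t)=r^{-2}$ or $t=r^{-p}$, so $B(t)z^2+tz^p\ge(z/r)^2$ for $z\ge r$. Fix $\kappa\ge\max\{1,2C_1\}$ with $\kappa^2/2\ge p+\gamma$. For $z\ge\kappa r\ell$, \eqref{AN} gives
\[
\psi_t(z)\le C_1\ell\,\frac zr-\Big(\frac zr\Big)^2\le-\frac12\Big(\frac zr\Big)^2\le-\frac{\kappa^2\ell^2}2\le(p+\gamma)\ln r .
\]
Split the integral in \eqref{Nprime} at $\kappa r\ell$, and use \eqref{AN} again. For a fixed $p'\in(3+\gamma,p)$ we get
\[
-\frac{N'(t)}{N(t)}\le(\kappa r\ell)^p+\frac{N(0)\,r^{p+\gamma}}{ce^{-2}r^\gamma}\le C_3\,r(t)^{p'} .
\]
By \eqref{rdecay}, the right side is integrable on $[1,\infty)$. Hence $\inf_tN(t)>0$.

For density, let $\nu(dz)=\gamma z^{\gamma-1}dz$ on $(0,1]$, so that $\nu([r/2,r])=(1-2^{-\gamma})r^\gamma$. For every $Q\in\Delta$ and $0<\eta<1$, the state $(1-\eta)Q+\eta(P+\nu)/2$ satisfies the hypotheses of (ii).
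\end{proof}

Taking $k=1$, $p=5$ and $\gamma=1$ proves the claim about uniformly distributed mutants in the Introduction.

\begin{remark}
Theorem~\ref{counter}(ii) contradicts Theorem 11 of \citet{HRS}. The gap lies in the proof of their abstract Theorem 13. In their notation, that proof deduces $V(\phi(s;\phi(t_n)))<V(\psi)$ from the fact that $V(\phi(s;\phi(t_n)))-V(\phi(s;\psi))\to0$ as $s\downarrow0$ and $n\to\infty$ jointly. But the margin $V(\psi)-V(\phi(s;\psi))$ also tends to zero with $s$, so the inequality does not follow. Their theorem on Lyapunov stability is unaffected.
\end{remark}

Although the exceptional initial states in Theorem~\ref{counter} are dense, they form a meagre set near $P$. This holds much more generally.

\begin{theorem}\label{generic}
Let $P$ be polymorphic and strongly uninvadable, and let $Z=\{z\in S:a(z)=0\}$ be its set of best replies. Suppose that the restriction of $u(z,w)+u(w,z)$ to $Z\times Z$ is upper semicontinuous, as it is when $u$ is continuous or $Z$ is finite. Then $P$ has an open neighbourhood in which the initial states with $\|Q_t-P\|\to0$ form a dense $G_\delta$ set.
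\end{theorem}

\begin{proof}
By Lemma~\ref{reflect}, choose $\eps$ so that $g>0$ on $\Omega_\eps\setminus\{P\}$ and $0\le a\le2g$ on $\Omega_\eps$. We use the neighbourhood $\U_\eps$. By Lemma~\ref{entropy}, the set in question is
\[
\bigcap_{n\ge1}\ \bigcup_{t\ge0}\ \{Q_0\in\U_\eps:H(P|Q_t)<1/n\},
\]
which is a $G_\delta$ set.

For density, let $Q\in\U_\eps$ and put $f(w)=E(P,\delta_w)$. Note that $X\subset Z$, because $a\ge0$ and $a(P)=0$. By Lusin's theorem and inner regularity, we can choose a compact set $K\subset Z\setminus X$ with $f|_K$ continuous, and a number $b>0$, such that
\[
Y=X\cup K\cup\{z:a(z)\ge b\}
\]
has $Q$-measure as close to $1$ as we wish. Then $Q_0=Q(\cdot\mid Y)$ lies in $\U_\eps$ and is as close to $Q$ as we wish. We show that its trajectory converges to $P$.

By Lemma~\ref{entropy} there are $t_n\to\infty$ with $g(Q_{t_n})\to0$. Each $Q_{t_n}$ is carried by $Y$, and $Q_{t_n}(\{a\ge b\})\le2g(Q_{t_n})/b\to0$. So $R_n=Q_{t_n}(\cdot\mid X\cup K)$ satisfies $\|R_n-Q_{t_n}\|\to0$ and $g(R_n)\to0$. Along a subsequence, $R_n$ converges weakly to a probability measure $R$ on the compact set $X\cup K$.

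The points of $X$ are isolated in $X\cup K$, so $f$ is continuous on that set. By the portmanteau theorem,
\[
g(R)=\int f\,dR-\frac12\iint\big(u(z,w)+u(w,z)\big)R(dw)R(dz)\le\liminf_ng(R_n)=0 .
\]
Isolation also gives $Q_{t_n}(\{x_j\})\to R(\{x_j\})$. By \eqref{Hpoly}, $H(P|R)=\lim_nH(P|Q_{t_n})\le H(P|Q_0)$. Thus $R\in\Omega_\eps$, and $g(R)\le0$ forces $R=P$. Hence $H(P|Q_{t_n})\to0$. By monotonicity, $H(P|Q_t)\to0$.
\end{proof}

Our last theorem limits how far the sector condition can be weakened. Let $\mathbb N^{<\mathbb N}$ be the set of finite sequences of natural numbers. A \emph{tree} is a nonempty subset of it that is closed under taking initial segments. Give the countable set $S=\{*\}\cup\mathbb N^{<\mathbb N}$ the discrete metric.

\begin{theorem}\label{tree}
Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(0)=0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. To each tree $T$ one can assign a payoff $u_T$ on $S$, with $|u_T|\le1+\omega(1)$, so that the following hold for $P=\delta_*$.
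\begin{itemize}
\item[(i)] We have $g(Q)>0$ for $Q\ne P$, and $E(R-P,Q)\le\omega(g(Q))$ for all $Q,R\in\Delta$.
\item[(ii)] The state $P$ is asymptotically stable if and only if $T$ has no infinite branch.
\item[(iii)] The map $T\mapsto u_T$ is continuous for the product topologies.
\end{itemize}
\end{theorem}

The proof is in the Appendix. Taking a tree with an infinite branch, we see that Theorem~\ref{main} becomes false if the right side of \eqref{sector} is replaced by $\omega(g(Q)+g(R))$, for any such $\omega$. The theorem also rules out a simple exact criterion for general games.

\begin{corollary}\label{borel}
There is no Borel set $\mathcal C\subset[-2,2]^{S\times S}$ such that, among the payoffs $u\in[-2,2]^{S\times S}$ for which $\delta_*$ is strongly uninvadable, $\delta_*$ is asymptotically stable exactly when $u\in\mathcal C$.
\end{corollary}

\begin{proof}
Take $\omega(s)=\sqrt s$. If $\mathcal C$ existed, the trees with an infinite branch would form the Borel set $\{T:u_T\notin\mathcal C\}$. But this set of trees is complete analytic, and hence not Borel \citep[Theorem 27.1]{Kechris}.
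\end{proof}

For fixed $\eps$ and $C$, the inequalities \eqref{sector} define a closed subset of $[-2,2]^{S\times S}$. So the sector condition defines an $F_\sigma$ set. By the corollary, neither it nor any other Borel condition, added to strong uninvadability, is both necessary and sufficient in all games.

\section{Conclusions}

Strong uninvadability of a polymorphic state does not imply asymptotic stability in the variational norm, because mutants can keep replacing one another. The sector condition prevents this. It gives norm convergence from entropy neighbourhoods of states of any support. In potential games it holds at every strongly unbeatable polymorphic state, and the asymptotically stable states are exactly the strongly uninvadable polymorphic ones. For general bounded continuous payoffs, those states attract a generic nearby population. We do not know whether this last statement holds for all bounded measurable payoffs.

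\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{tree}]
Choose $1\ge c_0>c_1>\dots>0$ decreasing so fast that the numbers $b_n=\omega(c_n)>0$ satisfy $\sum_nc_n/b_n<\infty$. Let $|v|$ be the length of a sequence $v$. Write $w\prec v$ if $v\in T$ and $w$ is a proper initial segment of $v$. For sequences $v,w$ define
\begin{gather*}
u_T(*,\cdot)=0,\qquad u_T(v,*)=-c_{|v|},\\
u_T(v,w)=-c_{|v|}+b_{|w|}\mathbf 1_{\{w\prec v\}}-b_{|v|}\mathbf 1_{\{v\prec w\}} .
\end{gather*}
Each entry depends only on whether $v$ and $w$ belong to $T$, which gives (iii).

Write $Q(v)$ for $Q(\{v\})$. The terms containing $b$ are antisymmetric, so $g(Q)=\sum_vc_{|v|}Q(v)$. By Jensen's inequality,
\[
E(R-P,Q)=E(R,Q)\le\sum_w\omega(c_{|w|})Q(w)\le\omega(g(Q)).
\]
This proves (i). By Lemma~\ref{entropy}, $P$ is Lyapunov stable.

For $v\in T$, let $T_v$ consist of $v$ and its extensions in $T$, and put $W_v(t)=Q_t(T_v)$. We have $\sigma(z,Q)=E(\delta_z,Q)+g(Q)$, and the antisymmetric terms within $T_v$ cancel. Therefore
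\begin{equation}\label{W}\tag{A.1}
W_v'=W_v\Big(g(Q_t)+\sum_{w\prec v}b_{|w|}Q_t(w)\Big)-\sum_{w\in T_v}c_{|w|}Q_t(w).
\end{equation}

\emph{Suppose that $T$ has no infinite branch.} Let $Q_0(*)>0$. By Lemma~\ref{entropy}, $G=\int_0^\infty g(Q_t)\,dt$ is finite, so $\int_0^\infty Q_t(v)\,dt\le G/c_{|v|}$ for every sequence $v$. As $t\mapsto Q_t(v)$ is Lipschitz, it tends to zero. For $v\notin T$ we have $\sigma(v,Q)\le g(Q)$, and so $Q_t(v)\le e^GQ_0(v)$. By dominated convergence, $Q_t(\mathbb N^{<\mathbb N}\setminus T)\to0$.

For $v\in T$, \eqref{W} gives
\[
W_v(t)\le W_v(0)\exp\Big(G+G\sum_{n<|v|}\frac{b_n}{c_n}\Big),
\]
where the exponential factor depends only on $|v|$. Now $W_v(t)=Q_t(v)+\sum_{v'}W_{v'}(t)$, the sum being over the immediate successors of $v$ in $T$. By dominated convergence, if $W_v$ does not tend to zero, then the same is true of some $W_{v'}$. Starting from the empty sequence, this would produce an infinite branch. Hence $Q_t(T)\to0$, and $Q_t\to P$ in norm.

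\emph{Suppose that $T$ has an infinite branch} $v_0\prec v_1\prec\cdots$, with $|v_n|=n$. Given $0<\eta<1$, choose $m$ so large that
\[
(\ln2)\sum_{n\ge m}\frac{c_n}{b_n}<-\ln(1-\eta),
\]
and start from
\[
Q_0=(1-\eta)\delta_*+\eta\sum_{n\ge m}2^{m-n-1}\delta_{v_n} .
\]
For $n\ge m$ write $W_n=W_{v_n}$ and $\bar c_n=W_n^{-1}\sum_{i\ge n}c_iQ_t(v_i)$. Since the $c_i$ decrease, $\bar c_n\ge\bar c_{n+1}$. By \eqref{W},
\[
\frac d{dt}\ln\frac{W_{n+1}}{W_n}=b_nQ_t(v_n)+\bar c_n-\bar c_{n+1}\ge b_nQ_t(v_n).
\]
The ratio $W_{n+1}/W_n$ starts at $1/2$ and never exceeds $1$. So $\int_0^\infty Q_t(v_n)\,dt\le(\ln2)/b_n$, and
\[
\int_0^\infty g(Q_t)\,dt\le(\ln2)\sum_{n\ge m}\frac{c_n}{b_n}<-\ln(1-\eta)=H(P|Q_0).
\]
By \eqref{V}, $H(P|Q_t)=-\ln Q_t(*)$ has a positive limit, so $Q_t$ does not converge to $P$. Since $\|Q_0-P\|=2\eta$ is arbitrarily small, $P$ is not asymptotically stable.
\end{proof}

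\end{document}
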